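\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Many Snapshots Does Double Quantization Need?\\ Two Tight Rates for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double quantization compresses the models and gradients exchanged in the asynchronous inner loop of a distributed method, but every epoch still opens with a synchronous, high-precision snapshot. We ask how many snapshots are needed to find a stationary point of an $L$-smooth nonconvex composite problem with initial gap $\Delta$, when model messages have $b$ bits per coordinate. In high dimension $d$ there are two answers.
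(i) With $S$ snapshots, a simple asynchronous method reaches a squared gradient mapping of $O(2^{-b}L\Delta/S)$, and no protocol with $2^{o(d)}$ inner rounds has a better rate.
(ii) With $2^{bd}$ inner rounds per epoch the error falls to $O(4^{-b}L\Delta/S)$ once $S\ge 2\log b+4$, and no number of inner rounds gives a better rate.
So an extra bit halves the number of snapshots, and exhaustive search can make it divide that number by four. Both lower bounds hold for arbitrary codes, randomized protocols and exact replies. They come from one hard function, whose value is the expected reward of a binary search.
\end{abstract}

\section{Introduction}

In distributed training, a master sends a model to workers and receives gradients in return. The running time depends on the length of these messages and on how often all machines must stop and agree on a common state. Quantization addresses the first cost and asynchrony the second.

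Yu, Wu and Huang \cite{ywh} combine the two for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth, possibly nonconvex $f_i$ and convex $h$. Each epoch of their algorithm AsyLPG starts by giving all workers a full-precision \emph{snapshot} $\tilde x$. The rest of the epoch is asynchronous, and both models and gradients are quantized. The model quantizer is required to satisfy
\begin{equation}\label{eq:mu}
\E\|Q(x)-x\|^2\le\mu\|x-\tilde x\|^2 ,
\end{equation}
so workers see the objective sharply near the snapshot and coarsely far from it.

The snapshots are the only synchronous and the only uncompressed part of this scheme. One would expect a more precise inner loop to need fewer of them. The known guarantee does not show this: after $S$ epochs, the bound of \cite[Theorem 2]{ywh} is at least $8L\Delta/S$ for every $\mu$ and every epoch length. Gradient descent on the snapshots alone has the same rate. We therefore ask: \emph{how many snapshots can a low-precision inner loop replace?}

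We answer this up to absolute constants in the two regimes of Table~\ref{tab}. Here $\mu\asymp4^{-b}$. Our contributions are the following.

(i) We give Lazy-AsyLPG, which takes a snapshot only when the model leaves the range of the quantizer. It keeps sampled, quantized and delayed gradients, and its error is $O(\sqrt\mu\,L\Delta/S)$.

(ii) We give Table-LP, which tabulates the loss on all representable models. Its error is $O(\mu L\Delta/S)$.

(iii) We prove that the first rate is optimal among protocols with subexponentially many inner rounds, and that the second is optimal among all protocols. These lower bounds are our main results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & Inner rounds per epoch & Upper bound & Lower bound\\
\midrule
AsyLPG \cite{ywh} & any & $O(L\Delta/S)$ & none\\
Theorems~\ref{thm:lazy} and \ref{thm:lower}(i) & from $O(8^bS)$ to $2^{o(d)}$ & $O(2^{-b}L\Delta/S)$ & $\Omega(2^{-b}L\Delta/S)$\\
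Theorems~\ref{thm:table} and \ref{thm:lower}(ii) & $2^{bd}$ or more & $O(4^{-b}L\Delta/S)$ & $\Omega(4^{-b}L\Delta/S)$\\
\bottomrule
\end{tabular}
\caption{Squared gradient mapping after $S\ge2\log b+4$ snapshots, in high dimension. The delay and the relative variance of the gradient quantizer are treated as constants.}
\label{tab}
\end{table}

\section{Related Work}

\textbf{Model quantization.}
The epoch structure comes from SVRG \cite{svrg,reddi}, and unbiased gradient quantization is analyzed in \cite{qsgd}. Centering the grid at the snapshot is the bit centering of De Sa et al.\ \cite{halp}, who prove linear convergence on strongly convex problems given enough bits. Communicating only after a sufficient change is the idea behind lazy aggregation \cite{lag}. Lazy-AsyLPG combines these ideas. Recent nonconvex methods with downlink compression \cite{marinap,begunov} also alternate compressed and full-precision messages. Their workers accumulate every compressed update, whereas in AsyLPG a worker needs only the snapshot and its current message.

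\textbf{Lower bounds.}
With $S$ exact gradients, the optimal error in high dimension is $\Theta(L\Delta/S)$ \cite{cdhs}. Polynomially many parallel queries per round do not improve it \cite{zhou}. Lower bounds with compression are known for worst-case compressors \cite{huang} and for random sparsification \cite{tyurin}. These results do not bound the number of snapshots, because one epoch may contain arbitrarily many adaptive queries and bits. From this literature we borrow chains of hidden random directions and the comparison with a truncated run \cite{nemirovski,cdhs}, smoothed indicators of progress \cite{arjevani}, and the idea of a wall that conceals a chain from distant queries \cite{wall}.

\textbf{Exhaustive search.}
Stationary points can be trapped by evaluating the objective on nets \cite{bm,hz,zhou}. Table-LP follows this idea, using the penalty from Ekeland's principle \cite{ekeland}. Jin et al.\ \cite{jin} found a gap between polynomially and exponentially many queries in another problem, that of finding local minima from perturbed function values.

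To our knowledge, the dependence of nonconvex snapshot complexity on precision has not been determined before. Our new tools are a subspace that all short descriptions of codebooks fail to resolve (Lemma~\ref{lem:subspace}) and a chain that stays hidden from exhaustive search at every scale (Section~\ref{sec:hard}).

\medskip\noindent\textbf{Notation.}
Norms are Euclidean, $\mathbb B(c,r)$ is a closed ball, and $\log$ has base $2$. The letter $C$ denotes absolute constants that may change from line to line. We fix $\eta=1/(2L)$ and measure error by $\|G(x)\|^2$, where
$G(x)=\eta^{-1}[x-\prox_{\eta h}(x-\eta\nabla f(x))]$ is the gradient mapping. If $h=0$, then $G=\nabla f$. Throughout, $b\ge6$ is an integer.

\section{Preliminary}

\subsection{Low-Precision Models around a Snapshot}

To \emph{take a snapshot at $c$ with range $\rho$}, the master broadcasts a point $\tilde x\in(\rho/\sqrt d)\mathbb Z^d$ nearest to $c$. Then $\mathbb B(c,\rho/2)\subseteq\mathbb B(\tilde x,\rho)$. Put $\delta=2^{3-b}\rho/\sqrt d$. For $x\in\mathbb B(\tilde x,\rho)$, round each coordinate of $(x-\tilde x)/\delta$ independently and without bias to an adjacent integer. Call the result $z$ and set $Q(x)=\tilde x+\delta z$.

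\begin{lemma}\label{lem:bits}
As $x$ ranges over $\mathbb B(\tilde x,\rho)$, $Q(x)$ takes at most $2^{bd}$ values. Moreover,
\begin{equation}\label{eq:Q}
\E Q(x)=x,\qquad \E\|Q(x)-x\|^2\le\mu\rho^2,\qquad\text{where }\mu=4^{2-b}.
\end{equation}
\end{lemma}

\subsection{Distributed Protocols with Snapshots}

\begin{definition}
An \emph{$(S,b,N)$-protocol} with word length $w\ge1$ runs for at most $S$ epochs. An epoch begins with a broadcast of $wd$ bits, which the workers keep. It continues with at most $N$ adaptive inner rounds, where $N=\infty$ is allowed. In a round, the master sends $bd$ bits to a worker. A decoder, fixed independently of $f$, maps this message and all broadcasts so far to a point $x\in\R^d$. The worker replies with any information about $(f_i(x),\nabla f_i(x))_{i\le n}$. At the end, the master outputs any point of $\R^d$.
\end{definition}

The master knows $h$, $L$ and $\Delta$, and has unlimited memory and computing power. All parties, including the decoder, may use a common random seed drawn at the start. The full gradient at the snapshot counts as one inner round. The only real restriction is the one present in AsyLPG: the point at which a worker evaluates does not depend on earlier inner messages or on local optimization steps.

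\section{Algorithms}

Assumption~\ref{a:smooth} is in force throughout. The other two are used only for Lazy-AsyLPG.

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^d$, $h$ is proper, closed and convex, and $P(0)-\inf P\le\Delta$.
\end{assumption}
\begin{assumption}\label{a:grad}
The gradient quantizer $\mathcal C$ satisfies $\E\mathcal C(v)=v$ and $\E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$. All samples and quantizations use independent randomness.
\end{assumption}
\begin{assumption}\label{a:delay}
Every message is answered within the next $\tau$ replies that reach the master. The order of arrival is independent of the algorithm's random choices.
\end{assumption}

\subsection{Snapshots on Overflow: Lazy-AsyLPG}

Algorithm~\ref{alg:lazy} has no fixed epoch length. It keeps a snapshot for as long as the model stays in range, so the length of the trajectory controls the number of snapshots.

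\begin{algorithm}[h]
\caption{Lazy-AsyLPG}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $B$, $\rho$, $x_0=0$;
\FOR{$t=0,\dots,T-1$}
\IF{$t=0$ or $\|x_t-c\|>\rho/2$}
\STATE Set $c=x_t$, take a snapshot $\tilde x$ at $c$ with range $\rho$, and compute $\nabla f(\tilde x)$;
\ENDIF
\STATE \textbf{Master:} send a fresh copy of $Q(x_t)$ to each worker that becomes free;
\STATE \textbf{Worker:} draw $a\in\{1,\dots,n\}$ uniformly and return $\mathcal C\big(\nabla f_a(Q(x_t))-\nabla f_a(\tilde x)\big)$;
\STATE \textbf{Master:} skip $\tau$ replies, and let $u_t$ be $\nabla f(\tilde x)$ plus the mean of the next $B$ replies;
\STATE $x_{t+1}=\prox_{\eta h}(x_t-\eta u_t)$;
\ENDFOR
\STATE \textbf{Output:} $x_{out}$, drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Analysis}

\begin{lemma}\label{lem:error}
If $B\ge2(1+\omega)/\mu$, then $\E\|u_t-\nabla f(x_t)\|^2\le2\mu L^2\rho^2$.
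\end{lemma}

\begin{theorem}\label{thm:lazy}
Let $B=\lceil2(1+\omega)/\mu\rceil$ and $\rho^2=\Delta/(\mu LT)$. Then Algorithm~\ref{alg:lazy} satisfies
\[
\E\|G(x_{out})\|^2\le\frac{20L\Delta}{T},\qquad \E[\text{number of snapshots}]\le1+3\sqrt\mu\,T .
\]
For every $S\ge1$, this yields an $(S,b,N)$-protocol with $w=O(\log(2dS))$ and $N=O\big(((1+\omega)4^b+\tau)2^bS\big)$ whose error is at most $C2^{-b}L\Delta/S$ with probability at least $2/3$.
\end{theorem}

\noindent\textbf{Remarks.}
The two displayed bounds hold for any unbiased quantizer satisfying (\ref{eq:mu}) with $\mu\le1$. The gradient precision and the delay affect only the number of inner rounds. For bounded $\omega$ and $\tau$, taking $b=\frac13\log n+O(1)$ gives error $\epsilon$ after $O(n+n^{2/3}L\Delta/\epsilon)$ component gradients in expectation, as for unquantized proximal SVRG \cite{reddi}.

\subsection{Exhaustive Inner Loops: Table-LP}

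At distance $\rho$ from the snapshot, rounding moves the model by about $2^{-b}\rho$. A slope $\theta$ is visible in gradients while $L2^{-b}\rho\lesssim\theta$. It is visible in function values while $L(2^{-b}\rho)^2\lesssim\theta\rho$, which reaches $2^b$ times farther. Algorithm~\ref{alg:table} uses this longer range. Its parameters are
\[
\theta_j=(2-2^{-j})\,\theta,\qquad r_j=2^{-2^j-j-6}\,\frac{\theta}{\mu L}\qquad(j\ge0).
\]

\begin{algorithm}[h]
\caption{Table-LP}\label{alg:table}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta$, $c=0$, $j=0$;
\WHILE{$r_j>\theta/L$}
\STATE Take a snapshot at $c$ with range $2r_j$;
\STATE \textbf{Workers:} report $f$ at each possible value of $Q$, one value per round;
\STATE \textbf{Master:} form $\hat P(x)=\E f(Q(x))+h(x)$ from this table, and choose\\
$c^+\in\argmin_{x\in\mathbb B(c,r_j)}\ \hat P(x)+\theta_j\|x-c\|$;
\STATE If $\|c^+-c\|\le r_j/2$, increase $j$ by one;
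\STATE $c=c^+$;
\ENDWHILE
\STATE \textbf{Output:} $c$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Analysis}

\begin{theorem}\label{thm:table}
Let $S\ge2\log b+4$ and $\theta^2=1024\mu L\Delta/S$. Then Algorithm~\ref{alg:table} is a deterministic $(S,b,2^{bd})$-protocol with $w=O(b+\log(dS))$, and its output satisfies
\[
\|G(c)\|^2\le 6400\,\mu L\Delta/S=O(4^{-b}L\Delta/S).
\]
\end{theorem}

\noindent\textbf{Remarks.}
Table-LP is not meant to be run. It shows that the $b$-bit models around a snapshot carry more information than Lazy-AsyLPG extracts. We show next that extracting it takes exponentially many rounds, and that nothing further can be extracted.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds, with $\gamma=(2^bS)^{-C_0}$. For every $(S,b,N)$-protocol with $w\le\gamma d$, there is an instance satisfying Assumption~\ref{a:smooth}, with $n=1$ and $h=0$, on which with probability at least $2/3$:
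\begin{itemize}
\item[(i)] $\|\nabla f(x_{out})\|^2\ge c_0\,2^{-b}L\Delta/S$, if $N\le2^{\gamma d}$;
\item[(ii)] $\|\nabla f(x_{out})\|^2\ge c_0\,4^{-b}L\Delta/S$, for arbitrary $N$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks.}
Replies are exact and immediate here. A broadcast may be far longer than a model, and can describe preconditioners, subspaces or codebooks within its $wd$ bits. Part (i) also covers fresh shared dithering in every round, since sending the round number costs at most one more bit per coordinate.

\subsection{A Subspace That the Codebooks Cannot Resolve}

Once the seed is fixed, each history of broadcasts determines a \emph{codebook}, the set of at most $2^{bd}$ points available in the current epoch. There are at most $2^{(wS+1)d}$ histories. Put $K=2^{b+2}$ and $\kappa=wS+2$.

\begin{lemma}\label{lem:subspace}
Let $k$ be even, with $\kappa\le k\le d/(6(b+2))$. Let $V$ be a uniformly random $k$-dimensional subspace, with orthogonal projection $\Pi$. With probability at least $1-2^{-d}$, every codebook $X$ has a subspace $U_X\subseteq V$ of dimension less than $\kappa$ such that
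\[
\dist(\Pi x,U_X)\le K\dist(x,V)\qquad\text{for all }x\in X .
\]
\end{lemma}

So even a master that knows $V$ can make only a few of its directions precisely available in one epoch. To move by $t$ in any other direction of $V$, a query must leave $V$ by $t/K$.

\subsection{The Hard Function}\label{sec:hard}

\textbf{Hidden directions.}
Take the smallest complete binary tree with $M\ge S+1$ nodes. Let $J$ be its height, so $2^J\le2S$. Number the nodes $1,\dots,M$ in post-order: left subtree, right subtree, root. Leaves have height $0$. Given $\ell\ge16$, put $\ell_j=(3/2)^j\ell$, and write $\ell(i)=\ell_j$ when node $i$ has height $j$.

Let $e_1,\dots,e_k$ be an orthonormal basis of $V$. Let $v_1,\dots,v_M\in V$ be orthonormal, with nonnegative coordinates in this basis. We write
\[
y_i=\langle v_i,x\rangle,\qquad q=\dist(x,V).
\]
Let $\Psi(t)$ equal $0$ for $t\le\frac12$, $\cos^2(\pi t)$ on $[\frac12,1]$, and $1$ for $t\ge1$. Define $\Phi$ by $\Phi(0)=3$ and $\Phi'(t)=\min\{1,(2-|t|)_+\}$. Node $i$ carries the ramp
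\[
\phi_i(x)=\ell(i)\,\Phi\big(y_i/\ell(i)\big)-\Psi(q)\,y_i\big(1-\Psi(|y_i|)\big)\ \in[0,5\ell(i)].
\]
For $q\le\frac12$, it has slope $1$ on $|y_i|\le\ell(i)$. For $q\ge1$, it is constant on $|y_i|\le\frac12$.

\medskip\noindent\textbf{Binary search.}
Put $W_0=6\ell$ and $W_j=2W_{j-1}+6\ell_j$. Then $2^j\ell\le W_j\le24\cdot2^j\ell$, and $W:=W_J=6\sum_i\ell(i)$. Given bits $\xi\in\{0,1\}^M$, a search starts at the root. At a node $i$ of height $j\ge1$ it acts as follows.
\begin{itemize}
\item It reads the bit of the left child. If this is $0$, it moves there and collects nothing.
\item Otherwise it reads the bit of the right child. If this is $0$, it collects $W_{j-1}$ and moves there.
\item If both bits are $1$, it collects $2W_{j-1}+\phi_i(x)$ and stops.
\end{itemize}
At a leaf $i$, it collects $\phi_i(x)$ and stops. Let $H_j(\xi,x)\in[0,W_j]$ be the reward collected at height $j$, taken to be $0$ if the search has already stopped. It depends only on bits of height at least $j-1$.

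\medskip\noindent\textbf{The objective.}
Draw the bits independently with $\Pr(\xi_i=1)=\psi_i:=\Psi(y_i/\ell(i))$. Put $q_j=\sqrt{2^j\ell}$, and define
\begin{align}
D_j(x)&=\E_\xi H_j(\xi,x),\qquad F(x)=\sum_{j=0}^J\big(1-\Psi(q/q_j)\big)D_j(x),\label{eq:F}\\
\bar f(x)&=-\Big(1-\Psi\Big(\frac{\|x\|}{2R}\Big)\Big)F(x)+C_1q^2+\sum_{l=1}^k\min\{\langle e_l,x\rangle,0\}^2+\sqrt{R^2+\|x\|^2}.\label{eq:f}
\end{align}
Here $R=C_2W^2$, and $C_1,C_2$ are large absolute constants.

The tree is what makes part (ii) possible. A query at distance $q$ from $V$ can set unknown coordinates to about $Kq$, so the short ramps must be invisible there. But smoothness only lets us erase $O(q^2)$ from the function value. The lowest $j$ levels of a binary search contribute only $O(2^j\ell)=O(q_j^2)$ in total, so (\ref{eq:F}) can erase all of them.

\begin{lemma}\label{lem:regular}
$\nabla\bar f$ is Lipschitz with an absolute constant $\bar L$, and $\bar f(0)-\inf\bar f\le W\le48\ell S$.
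\end{lemma}

\begin{lemma}\label{lem:gradient}
If $\|x\|\ge R$ or $y_M\le\ell(M)$, then $\|\nabla\bar f(x)\|\ge\frac12$.
\end{lemma}

Let $\bar f_s$ be obtained from $\bar f$ by replacing $y_i$ with $0$ in $F$ for all $i>s$. It is determined by the basis and $v_1,\dots,v_s$.

\begin{lemma}\label{lem:hide}
Let $1\le s<M$. The functions $\bar f$ and $\bar f_s$ have the same value and gradient at $x$ if $\|x\|\ge2R$, and also in each of these cases:
\begin{itemize}
\item[(i)] $\ell=16K$, $|y_s|\le Kq+1$, and $|y_i|<\frac12$ for all $i>s$;
\item[(ii)] $\ell=16K^2$, and $|y_i|\le Kq+1$ for all $i\ge s$.
\end{itemize}
\end{lemma}

Together with Lemma~\ref{lem:subspace}, this limits an epoch to one new direction. Each direction uses $O(\ell)$ of the initial gap on average, so the two choices of $\ell$ give the two rates.

\section{Conclusion}

For nonconvex problems in high dimension, $b$-bit model messages reduce the number of snapshots by a factor $\Theta(2^b)$ when the inner loop has subexponential length, and by $\Theta(4^b)$ when its length is unrestricted. The first factor is attained by stochastic rounding with an overflow rule, so no more elaborate code improves its order. We have not determined the rate for $2^{\gamma d}<N<2^{bd}$, or for unrestricted inner loops with $S<2\log b+4$.

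\clearpage
\section*{Supplementary Materials}

\section{Convergence Analysis for Lazy-AsyLPG}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Each coordinate of $Q(x)$ is unbiased and has variance at most $\delta^2/4$. This gives (\ref{eq:Q}). Also $\|z\|\le(2^{b-3}+1)\sqrt d$. The unit cubes centered at such integer points have disjoint interiors and lie in a ball of radius $(2^{b-3}+\frac32)\sqrt d$. Its volume is at most $\big(\sqrt{2\pi e}\,(2^{b-3}+\frac32)\big)^d\le2^{bd}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Condition on the history up to the choice of $x_t$ and $\tilde x$. We have $\|x_t-\tilde x\|\le\rho$. By Assumption~\ref{a:delay}, the $B$ retained replies are independent and refer to $x_t$. Hence $\E u_t=\E\nabla f(Q(x_t))$, and the squared bias is at most $\mu L^2\rho^2$. The variance is at most
\[
\frac{(1+\omega)L^2}{B}\,\E\|Q(x_t)-\tilde x\|^2\le\frac{(1+\omega)(1+\mu)L^2\rho^2}{B}\le\mu L^2\rho^2.\qedhere
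\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Write $s_t=x_{t+1}-x_t$ and $\zeta_t=u_t-\nabla f(x_t)$. Lemma~\ref{lem:error} gives $\E\|\zeta_t\|^2\le2L\Delta/T$. Since $-u_t-2Ls_t\in\partial h(x_{t+1})$, smoothness and Young's inequality give
\[
P(x_{t+1})-P(x_t)\le-\langle\zeta_t,s_t\rangle-\tfrac32L\|s_t\|^2\le\frac{\|\zeta_t\|^2}{2L}-L\|s_t\|^2 .
\]
Summing yields $\sum_t\E\|s_t\|^2\le2\Delta/L$. The proximal map is nonexpansive, so $\|G(x_t)\|\le2L\|s_t\|+\|\zeta_t\|$. Therefore $\E\|G(x_{out})\|^2\le(16+4)L\Delta/T$.

Put $Z=(2/\rho)\sum_t\|s_t\|$. The iterate travels more than $\rho/2$ between snapshots, so their number is at most $\min\{T,1+Z\}$. By Cauchy--Schwarz,
\[
\E Z\le(2/\rho)\sqrt{2T\Delta/L}\le3\sqrt\mu\,T .
\]

For the last claim, take $T=\max\{S,\lfloor S/(18\sqrt\mu)\rfloor\}\ge S/(36\sqrt\mu)$. By Markov's inequality, with probability at least $2/3$ we have both $Z<18\sqrt\mu\,T$ and $\|G(x_{out})\|^2\le120L\Delta/T$. On this event either $T=S$ or $Z<S$, so at most $S$ snapshots are taken. Also $\|x_t\|\le Z\rho/2\le S\rho$, because $\sqrt\mu\le1/16$. Thus a snapshot needs $O(\log(2dS))$ bits per coordinate. The protocol aborts if either budget is exceeded, and it uses $O((B+\tau)T)$ rounds in total.
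\end{proof}

\section{Analysis for Table-LP}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
The map $x\mapsto\E f(Q(x))$ is continuous, so $c^+$ exists. At level $j$, smoothness and (\ref{eq:Q}) give
\[
|\E f(Q(x))-f(x)|\le\beta_j:=2\mu Lr_j^2\qquad\text{on }\mathbb B(c,r_j).
\]
The parameters satisfy
\begin{equation}\label{eq:param}
r_{j+1}\le r_j/4,\qquad(\theta_{j+1}-\theta_j)\,r_{j+1}=8\beta_j,\qquad 2\beta_0=\theta r_0/32,\qquad r_0>\theta/L .
\end{equation}
The last one uses $\mu\le1/256$. Comparing $c^+$ with $c$ gives
\begin{equation}\label{eq:down}
P(c^+)\le P(c)-\theta_j\|c^+-c\|+2\beta_j .
\end{equation}
Call a step \emph{short} if $\|c^+-c\|\le r_j/2$, and \emph{long} otherwise. After a short step, minimality of $c^+$ and the triangle inequality give
\begin{equation}\label{eq:trap}
P(x)\ge P(c^+)-\theta_j\|x-c^+\|-2\beta_j\qquad\text{for all }x\in\mathbb B(c^+,r_j/2).
\end{equation}

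\emph{Number of epochs.} By (\ref{eq:param}) and (\ref{eq:down}), a long step at level $0$ lowers $P$ by at least $\theta r_0/4=\theta^2/(512\mu L)$. So there are at most $S/2$ such steps.

The first step at level $j+1$ stays in the ball where (\ref{eq:trap}) holds for level $j$. Combining that inequality with (\ref{eq:down}) for level $j+1$ shows that its length is at most
\[
\frac{2\beta_j+2\beta_{j+1}}{\theta_{j+1}-\theta_j}\le\frac{r_{j+1}}2 .
\]
Hence every level after level $0$ takes one epoch. The loop has ended once $2^j\ge2b$. The total is at most $S/2+\log b+2\le S$ epochs. All centers have norm at most $Sr_0$, and all ranges exceed $\theta/L=128\mu r_0$. So $w=O(b+\log(dS))$ suffices to send the snapshot and $j$.

\emph{Accuracy.} Let $j$ be the last level executed and $c$ the output. Put $t=\theta/(2L)$. Then $t<r_j/2$. Since $r_{j+1}\le\theta/L$, (\ref{eq:param}) gives $2\beta_j\le\theta t/4$.

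Suppose that $g=G(c)$ has norm greater than $\theta$. Then $x=c-tg/\|g\|$ lies on the segment from $c$ to the proximal point $c-\eta g$. Optimality of that point gives
$h(c-\eta g)-h(c)-\eta\langle\nabla f(c),g\rangle\le-\eta\|g\|^2$.
By convexity of $h$ and smoothness of $f$,
\[
P(x)\le P(c)-t\|g\|+Lt^2/2 .
\]
Together with (\ref{eq:trap}), this gives $\|g\|\le2\theta+\theta/4+\theta/4$. So in all cases $\|G(c)\|^2\le\frac{25}4\theta^2=6400\mu L\Delta/S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
For $A\in\R^{d\times\kappa}$ of full column rank, let
\[
\Lambda(A)=\frac{\det\big(A^\top(I-\Pi)A\big)}{\det(A^\top A)} .
\]
Suppose a codebook $X$ has no suitable subspace. Then we can choose $x_1,\dots,x_\kappa\in X$ successively so that
\[
\dist\big(\Pi x_i,\operatorname{span}(\Pi x_1,\dots,\Pi x_{i-1})\big)>K\dist(x_i,V).
\]
Let $A$ have these columns. By Gram--Schmidt and Hadamard's inequality,
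\[
\det(A^\top A)\ge\det(A^\top\Pi A)>K^{2\kappa}\prod_i\dist(x_i,V)^2\ge K^{2\kappa}\det\big(A^\top(I-\Pi)A\big).
\]
So $A$ has full rank and $\Lambda(A)<K^{-2\kappa}$.

We bound the probability of this event for a fixed $A$. The ratio $\Lambda$ depends only on the column space. By rotation invariance, its law is unchanged if we fix $V$ and take $A$ standard Gaussian. Then $\Lambda=\det Y/\det(Y+Y')$ for independent Wishart matrices with $d-k$ and $k$ degrees of freedom. This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(a_i,k/2)$ variables, with $a_i=(d-k-i+1)/2$ for $1\le i\le\kappa$ \cite[Section 8.4]{anderson}.

Take $p=(d-2k-\kappa)/2$, so that $a_i-p\ge k/2$. The moment of order $-p$ of the $i$-th factor is
\[
\prod_{l=0}^{k/2-1}\frac{a_i+l}{a_i-p+l}\le(d/k)^{k/2}\le2^{d/2}.
\]
Since $(b+2)(2k+\kappa)\le d/2$, Markov's inequality gives
\[
\Pr\big(\Lambda(A)<K^{-2\kappa}\big)\le\big(2^{d/2}K^{-2p}\big)^\kappa\le2^{-(b+1)d\kappa}.
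\]
There are at most $2^{(\kappa-1)d}\,2^{bd\kappa}$ choices of a codebook and a tuple from it. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The functions $\psi_i,\phi_i,D_j,F,\bar f$ have locally Lipschitz gradients. It therefore suffices to bound second derivatives almost everywhere along each unit-speed line. Dots denote derivatives along such a line.

\emph{The bit distribution.} Fix $j$ and keep only the bits of height at least $j-1$. Their lengths are at least $\frac23\ell_j$. Write $\psi_i=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$. Each $\vartheta_i$ is piecewise linear along the line. Since the $v_i$ are orthonormal, $\|\dot\vartheta\|\le C/\ell_j$.

The probability of a pattern $\xi$ is $p_\xi=\alpha_\xi^2$, where $\alpha=\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i)$. The vectors $\alpha$, $\partial_{\vartheta_i}\alpha$ and $\partial_{\vartheta_i}\partial_{\vartheta_{i'}}\alpha$ (for $i<i'$) are orthonormal, and $\partial_{\vartheta_i}^2\alpha=-\alpha$. Hence $\|\dot\alpha\|=\|\dot\vartheta\|$ and $\|\ddot\alpha\|\le\sqrt3\|\dot\vartheta\|^2$ away from the breakpoints. By Cauchy--Schwarz,
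\[
\sum_\xi|\dot p_\xi|\le C/\ell_j,\qquad\sum_\xi|\ddot p_\xi|\le C/\ell_j^2 .
\]
These bounds do not depend on the number of bits.

\emph{One level.} The first two derivatives of every $\phi_i$ are bounded by $C$. Let $\sigma_j$ be the probability that the search stops at height $j$, so $\sum_j\sigma_j=1$. For fixed $\xi$, the reward $H_j$ is constant in $x$ unless the search stops at height $j$. The product rule for $D_j=\sum_\xi p_\xi H_j$ gives
\[
|\dot D_j|\le C\Big(1+\frac{W_j}{\ell_j}\Big)\le C(4/3)^j,\qquad
|\ddot D_j|\le C\Big(\sigma_j+\frac1{\ell_j}+\frac{W_j}{\ell_j^2}\Big)\le C\big(\sigma_j+(8/9)^j\big).
\]
In particular, $\sum_j|\ddot D_j|\le C$.

\emph{The cutoffs.} The first two derivatives of $\Psi(q/q_j)$ are at most $C/q_j$ and $C/q_j^2$. They vanish unless $q_j/2\le q\le q_j$, which holds for at most three values of $j$. We have $0\le D_j\le24q_j^2$, and $|\dot D_j|\le Cq_j$ because $4/3<\sqrt2$. Therefore $|\ddot F|\le C$.

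Regard $F$ as a function of $(y_1,\dots,y_M,q)$. The total reward of a search is at most $W$. With the estimates above, this gives
\begin{equation}\label{eq:bounds}
0\le F\le W,\qquad\|\nabla F\|\le Cq_J\le CW,\qquad|\partial_qF|\le Cq,\qquad|\langle\nabla F,x\rangle|\le CW^2 .
\end{equation}
The third bound also uses $\partial_qF=0$ for $q\le\frac12$. The fourth uses $\partial_{y_i}F=0$ for $|y_i|>2\ell(i)$ and $\partial_qF=0$ for $q>q_J$.

Since $R\ge W$, the first term of (\ref{eq:f}) has bounded second derivative. So do the other three. Finally, $\bar f(0)\le R$ and $\bar f\ge R-W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
\emph{Case 1: $\|x\|\ge R$.} The two middle terms of (\ref{eq:f}) are nondecreasing along rays from the origin. By (\ref{eq:bounds}),
\[
\langle\nabla\bar f(x),x\rangle\ge\|x\|/\sqrt2-CW^2\ge\|x\|/2
\]
when $C_2$ is large.

\emph{Case 2: $\|x\|<R$ and $q\ge\frac12$.} The derivative in the direction $(x-\Pi x)/q$ is at least $(2C_1-C)q$. This is at least $1$ when $C_1$ is large.

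\emph{Case 3: $\|x\|<R$, $q<\frac12$ and $y_M\le\ell(M)$.} Now $F$ is the expected total reward. By induction, a search started at height $j$ collects a total in $[0,W_j-\ell_j]$. The three branches at height $j\ge1$ thus give totals in
\[
[0,W_{j-1}-\ell_{j-1}],\qquad[W_{j-1},2W_{j-1}-\ell_{j-1}],\qquad[2W_{j-1},W_j-\ell_j].
\]
So changing $\xi_i$ from $0$ to $1$ raises the total by at least $\ell(i)$ if this bit is read, and changes nothing otherwise. Whether it is read does not depend on its value. Hence
\begin{equation}\label{eq:partial}
\partial_{y_i}F\ge\Psi'\Big(\frac{y_i}{\ell(i)}\Big)\Pr(\xi_i\text{ is read})+\Phi'\Big(\frac{y_i}{\ell(i)}\Big)\Pr(\text{the search stops at }i).
\end{equation}
Let $-g_i$ be the derivative along $v_i$ of the first three terms of (\ref{eq:f}). Since $v_i$ has nonnegative coordinates,
\[
g_i\ge\partial_{y_i}F+2\max\{-y_i,0\}\ge0 .
\]
Put $I=\{i:y_i\le\ell(i)\}$. We claim that $\sum_{i\in I}g_i^2\ge\frac12$.

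Run the search on the most likely bits, $\bar\xi_i=\mathbf 1[\psi_i\ge\frac12]$. Let it read $i_1,\dots,i_r$ in this order and stop at $i^*$. Put $\varepsilon_t=\min\{\psi_{i_t},1-\psi_{i_t}\}$ and $p_t=\prod_{t'\le t}(1-\varepsilon_{t'})$, with $p_0=1$. The random search reads $i_t$ with probability at least $p_{t-1}$. If $\varepsilon_t>0$, then $i_t\in I$. Since $\Psi'^2=4\pi^2\Psi(1-\Psi)$, (\ref{eq:partial}) gives
\[
\sum_{i\in I}g_i^2\ge\sum_t2\varepsilon_tp_{t-1}^2\ge\sum_t(p_{t-1}^2-p_t^2)=1-p_r^2 .
\]
The node $i^*$ is the root or has $\bar\xi_{i^*}=0$, so $i^*\in I$. If $y_{i^*}\ge-\ell(i^*)$, then (\ref{eq:partial}) gives $g_{i^*}\ge p_r$. Otherwise $g_{i^*}\ge2\ell\ge p_r$. The claim follows, because $\max\{p_r^2,1-p_r^2\}\ge\frac12$.

For $i\in I$ we have $-\langle\nabla\bar f,v_i\rangle\ge g_i-\ell(i)/R$. Therefore $\|\nabla\bar f\|\ge1/\sqrt2-W/R\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
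For $\|x\|\ge2R$, the factor multiplying $F$ vanishes together with its gradient. For the other cases we use one property of post-order:
\begin{equation}\label{eq:order}
\text{the search stops at }i>1\text{ only after reading }\xi_{i-1}=1 .
\end{equation}
Indeed, if $i$ is internal, then $i-1$ is its right child. If $i$ is a leaf, then $i-1$ is the left child passed over at the last right turn.

(i) Near $x$, all bits with index above $s$ are surely $0$. By (\ref{eq:order}), the only remaining dependence on $y_i$ with $i>s$ is through $\phi_{s+1}$. If $q>1$, then $\phi_{s+1}=3\ell(s+1)$ near $x$, which is also its value in $\bar f_s$. If $q\le1$, then $y_s\le K+1<\ell/2$. In that case $\xi_s=0$ near $x$, and the search does not stop at $s+1$.

(ii) Consider the $j$-th term of (\ref{eq:F}). If $q>q_j$, it vanishes near $x$. Otherwise, every node $i\ge s$ of height at least $j-1$ satisfies
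\[
y_i\le Kq_j+1=2^{j/2}\ell/4+1<\ell_j/3\le\ell(i)/2 .
\]
So, near $x$, every bit with index at least $s$ on which $H_j$ depends is surely $0$. This holds for both $\bar f$ and $\bar f_s$. By (\ref{eq:order}), a stop at height $j$ can then occur only at a node $i\le s$. Hence $D_j$ agrees with its truncation near $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\ell=16K$ for part (i) and $\ell=16K^2$ for part (ii). The instance is
\[
f(x)=\frac{L\lambda^2}{\bar L}\,\bar f(x/\lambda),\qquad\lambda^2=\frac{\bar L\Delta}{LW}.
\]
By Lemma~\ref{lem:regular}, it satisfies Assumption~\ref{a:smooth}. Wherever $\|\nabla\bar f(x/\lambda)\|\ge\frac12$, we have
\[
\|\nabla f(x)\|^2\ge\frac{L\Delta}{4\bar LW}\ge\frac{L\Delta}{192\,\bar L\,\ell S}.
\]
After rescaling the decoder, the replies and the output, it suffices to show that a protocol run on $\bar f$ ends with $\|\nabla\bar f(x_{out})\|\ge\frac12$. We choose $\bar f$ at random, independently of the protocol. By averaging, we may fix all of the protocol's randomness.

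\emph{The distribution.} Put
\[
\nu=2\lceil50R^2M^2\rceil,\qquad m=\Big\lfloor\frac{d}{6(b+2)M\nu}\Big\rfloor,\qquad k=Mm\nu .
\]
The numbers $R$, $M$ and $\nu$ are bounded by fixed powers of $2^bS$. So for large $C_0$, the hypothesis $1\le w\le\gamma d$ gives $m\ge\kappa$. In part (i), together with $N\le2^{\gamma d}$, it also gives $m\ge128R^2\ln(20NM^2)$.

Draw a uniformly random orthonormal frame $e_1,\dots,e_k$, spanning $V$. Except with probability $2^{-d}$, the conclusion of Lemma~\ref{lem:subspace} holds. Fix such a frame and the subspaces $U_X$.

Divide the frame into $M$ groups, each consisting of $m$ cells of $\nu$ vectors. Pick one vector uniformly and independently from every cell. Let $v_i$ be the sum of the picks in group $i$, divided by $\sqrt m$. The $v_i$ are independent, orthonormal and nonnegative in the frame. Also $\|\E v_i\|^2=1/\nu$ and $\operatorname{Cov}(v_i)\preceq I/(m\nu)$. So the projection $\Pi_U$ onto any fixed subspace of dimension at most $m$ satisfies
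\begin{equation}\label{eq:proj}
\E\|\Pi_Uv_i\|^2\le2/\nu .
\end{equation}
Now fix $x$ with $\|x\|\le2R$. Then $|\E\langle v_i,x\rangle|\le2R/\sqrt\nu\le\frac14$. The $m$ independent summands of $\langle v_i,x\rangle$ have absolute bounds whose squares add up to at most $4R^2/m$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big(|\langle v_i,x\rangle|\ge\tfrac12\big)\le2\exp\big(-m/(128R^2)\big).
\end{equation}

\emph{The truncated run.} Run the protocol with epoch $s$ answered by $\bar f_s$. In this run:
\begin{itemize}
\item the codebook $X_s$ of epoch $s$ depends only on $v_1,\dots,v_{s-1}$;
\item the queries of epoch $s$ depend only on $v_1,\dots,v_s$;
\item the output depends only on $v_1,\dots,v_S$, and $S<M$.
\end{itemize}
Write $U_s=U_{X_s}$ and consider three events.
\begin{itemize}
\item[(a)] $\|\Pi_{U_s}v_i\|\le1/(2R)$ for all $s$ and all $i\ge s$. By (\ref{eq:proj}) and Markov's inequality, this fails with probability at most $8R^2M^2/\nu\le0.08$.
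\item[(b)] $\|x_{out}\|\ge R$ or $\langle v_M,x_{out}\rangle\le1$. By (\ref{eq:proj}), this fails with probability at most $2R^2/\nu\le0.02$.
\item[(c)] For part (i) only: for every $s$, each query $x$ of epoch $s$ with $\|x\|\le2R$ has $|y_i|<\frac12$ for all $i>s$. By (\ref{eq:hoeff}) and a union bound over at most $NM^2$ cases, this fails with probability at most $0.1$.
\end{itemize}
Under (a), every $x\in X_s$ with $\|x\|\le2R$ and every $i\ge s$ satisfy
\[
|y_i|\le\|\Pi_{U_s}v_i\|\,\|x\|+\dist(\Pi x,U_s)\le1+Kq .
\]
So on these events, Lemma~\ref{lem:hide} shows that each answer in the truncated run is the true answer for $\bar f$. By induction over the rounds, the true run is the same as the truncated run. Event (b) and Lemma~\ref{lem:gradient} then give $\|\nabla\bar f(x_{out})\|\ge\frac12$. The total failure probability is at most $0.2+2^{-d}<1/3$.
\end{proof}

\end{document}
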